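# Common causes in multivariate extreme value analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many methods look for groups of variables that can be large together. We ask what such a group reveals about the mechanism behind the data, and how many observations are needed to establish it. The variables have continuous marginals and come from a structural model on a directed acyclic graph, with hidden vertices, independent noises and arbitrary measurable structure functions. We prove that a graph can produce a given angular measure if and only if every face charged by this measure has a common ancestor. For a group connected through common ancestors, a hidden angular measure with index $\kappa$ can be produced if and only if $\kappa$ is at least a fractional covering number.

We then construct a rank test of the hypothesis that $r$ variables have no common ancestor. It selects its own threshold and is valid for i.i.d. samples of any size. Against laws whose joint exceedance probabilities are at least $\chi$ times the marginal ones, the smallest sample size at which any test of level $\alpha$ reaches a fixed power is equivalent to $r^r(r-1)^{2-r}\chi^{-r}\log(1/\alpha)$, for fixed $r$ and $\chi,\alpha\to0$. Our test attains it without knowing $\chi$, provided $\log\log(1/\chi)=o(\log(1/\alpha))$. These statistical results extend to common causes of bounded strength.

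**MSC 2020 subject classifications:** 62G32, 62H22, 62G10, 60G70.

**Keywords and phrases:** Angular measure, common ancestor, hidden regular variation, latent variable, rank test, threshold selection.

## 1. Introduction

When a random vector has many components, the study of its extremes usually starts by finding which of them can be large simultaneously. Chautru (2015) formulated this task as the search for the faces of the simplex charged by the angular measure, the corresponding groups being allowed to overlap. In her application to dietary risk, groups of chemicals are interpreted through their common origin in the diet. Her procedure relies on an assumed polynomial gap between dependent and other configurations, and on a heuristic choice of threshold. Three questions follow. Does a group of concomitant extremes prove the existence of one cause shared by all its members, as opposed to several partial causes? Where does the polynomial gap come from? Above which threshold, and with how much data, can a group be certified? We answer them together, for arbitrary structural models with independent noises.

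The identification of groups has since been developed by Goix et al. (2017), Chiapino et al. (2019), Simpson et al. (2020), Fomichov and Ivanovs (2023), Meyer and Wintenberger (2024) and Butsch and Fasen-Hartmann (2026). The available guarantees are asymptotic, or involve a bias governed by the unknown speed of convergence to the limit. The link between extremes and ancestors is understood for max-linear, linear and homogeneous models with heavy-tailed noises (Gissibl et al., 2018; Gnecco et al., 2021; Routh and Bai, 2026; Bücher and Krali, 2026). Engelke et al. (2025) treat graphs with a single root whose structure functions converge at infinity. In all these works, the form of the functions determines how a large value propagates.

Outside extreme value theory, common ancestors have been inferred without functional assumptions by Fritz (2012), Steudel and Ay (2015) and Wolfe et al. (2019). Closest to us, Renou et al. (2019) observed that a violation of the inequality of Finner (1992) certifies a common source in a network. We borrow this idea. Finner's inequality does not characterize the distributions compatible with a graph, which are hard to describe even for three variables. We show that it does characterize their angular measures, and the hidden angular measures of connected groups. We also show that it survives the rank transform, and that the resulting test is asymptotically optimal, constant included, against weak asymptotic dependence. To our knowledge, these results are new.

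Notation is set in Section 2. The tails compatible with a graph are described in Section 3. Section 4 deals with inference, first for one group and then for all groups at once. Two examples are given in Section 5, and the scope of the results is discussed in Section 6. Proofs are gathered in the appendix.

## 2. Angular measures and structural models

Let $\mathbf X=(X_1,\dots,X_d)$ be a random vector with continuous marginal distribution functions $F_j$, and let $Z_j:=1/(1-F_j(X_j))$, which is standard Pareto. A *group* is a non-empty set $h\subset\{1,\dots,d\}$. We write $Z_{(h)}:=\min_{j\in h}Z_j$.

An *exponent measure* is a measure $\mu$ on $[0,\infty)^d\setminus\{\mathbf 0\}$, homogeneous of order $-1$, such that $\mu(\{z_j>1\})=1$ for all $j$. Specifying $\mu$ amounts to specifying the angular measure (Resnick, 2007). We say that $\mathbf X$ has exponent measure $\mu$ if

$$t\,\mathbb P(\mathbf Z/t\in\cdot)\xrightarrow[t\to\infty]{v}\mu\quad\text{on }[0,\infty]^d\setminus\{\mathbf 0\}.\tag{1}$$

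Let $\mathcal C_h:=\{\mathbf z: z_j>0\Leftrightarrow j\in h\}$. The faces charged by the angular measure are indexed by $\mathcal H(\mu):=\{h:\mu(\mathcal C_h)>0\}$. We measure the strength of a group by

$$\underline\chi_h:=\inf_{t\ge1}\,t\,\mathbb P(Z_{(h)}>t).$$

This number is positive as soon as the lower limit at infinity is positive. Under (1), this happens exactly when $h$ is contained in an element of $\mathcal H(\mu)$.

Weaker dependence is described by hidden regular variation (Ledford and Tawn, 1996; Mitra and Resnick, 2010). Let $\kappa>0$ and let $Q^\circ$ be a probability measure on $\{\boldsymbol\theta\in[1,\infty]^h:\min_j\theta_j=1\}$. We say that $h$ has *joint tail* $(\kappa,Q^\circ)$ if $t\mapsto\mathbb P(Z_{(h)}>t)$ is regularly varying with index $-\kappa$ and

$$\mathbb P\big((Z_j/Z_{(h)})_{j\in h}\in\cdot\mid Z_{(h)}>t\big)\longrightarrow Q^\circ\quad\text{weakly.}$$

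Then $1/\kappa$ is the coefficient of tail dependence and $Q^\circ$ the hidden angular measure.

Now let $G$ be a finite directed acyclic graph whose vertices include $1,\dots,d$. The other vertices are hidden. A *model on $G$* is a system

$$X_v=f_v\big((X_u)_{u\text{ parent of }v},\ \xi_v\big),\tag{2}$$

where the noises $\xi_v$ are independent and the $f_v$ are measurable. Noises and hidden variables take values in arbitrary standard Borel spaces. We only require $X_1,\dots,X_d$ to be real with continuous marginals. Each vertex counts as one of its own ancestors, so that $X_j$ is a function of the noises of its ancestors. Set

$$\mathcal K(G):=\{h:\text{ some vertex is an ancestor of every } j\in h\}.$$

This family contains the singletons and is stable under taking non-empty subsets.

## 3. Tails compatible with a graph

For $\mathbf x\in[0,\infty)^d$, define

$$\|\mathbf x\|_G:=\min\Big\{\sum_{g\in\mathcal K(G)}a_g:\ a_g\ge0,\ \sum_{g\ni j}a_g=x_j\ \text{ for all }j\Big\}.\tag{3}$$

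The *fractional covering number* of $h$ is $\kappa_G(h):=\|\mathbf 1_h\|_G$, where $\mathbf 1_h$ is the indicator vector of $h$. Our starting point translates Finner's inequality and its standard extremal example (see Friedgut and Kahn, 1998).

**Proposition 3.1.** *For every $\mathbf x\in[0,\infty)^d$, the maximum of $\mathbb P(Z_j\ge e^{x_j}\text{ for all }j)$ over the models on $G$ equals $\exp(-\|\mathbf x\|_G)$. In particular, if $h\notin\mathcal K(G)$ and $r=\#h$, then $\kappa_G(h)\ge r/(r-1)$ and*

$$\mathbb P(Z_{(h)}>t)\le t^{-r/(r-1)},\qquad t\ge1.\tag{4}$$

For groups without a common ancestor, a polynomial gap is therefore automatic, with an explicit exponent and constant 1. The next two theorems show that the graph imposes nothing else on the limit objects of Section 2.

**Theorem 3.1.** *Let $\mu$ be an exponent measure. There exists a model on $G$ with exponent measure $\mu$ if and only if*

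$$\mathcal H(\mu)\subset\mathcal K(G).$$

*The model can then be chosen so that $\mathbf X$ has a Lebesgue density.*

Call $h$ *connected* if any two of its elements are joined by a sequence in $h$ whose consecutive terms have a common ancestor. A group that is not connected splits into independent parts.

**Theorem 3.2.** *Let $h$ be connected with $\#h\ge2$, and let $(\kappa,Q^\circ)$ be arbitrary. There exists a model on $G$ in which $h$ has joint tail $(\kappa,Q^\circ)$ if and only if*

$$\kappa\ge\kappa_G(h).$$

*The model can then be chosen so that $\mathbf X$ has a Lebesgue density.*

For $r\ge3$ variables, consider the graph with one hidden parent for each subset of size $r-1$. Its covering number is $r/(r-1)$. Hence a joint tail forces a common ancestor if and only if the coefficient of tail dependence exceeds $1-1/r$, whatever the hidden angular measure.

**Remark 3.1.** Two graphs produce the same exponent measures if and only if they have the same family $\mathcal K$. For necessity, consider complete dependence on a group that belongs to only one of the two families. Moreover, the graph $1\to2\to\dots\to d$ produces every exponent measure. Thus every angular measure is that of a Markov chain with a Lebesgue density. The transfer of graphical structure to the limit, obtained by Segers (2020) and Engelke et al. (2025) under regularity conditions, does not follow from (1) alone.

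A common ancestor must also take part in the extreme event. For $\#h=r\ge2$, set

$$q:=1/(r-1),$$

and let $C_h$ be the collection, possibly empty, of the noises of the common ancestors of $h$.

**Proposition 3.2.** *In any model, let $t\ge1$, $j\in h$ and $\epsilon>0$, and let $D$ be an event determined by the noises outside $C_h$. Then*

$$t\,\mathbb P\big(Z_{(h)}>t,\ \mathbb P(Z_j>t\mid C_h)\le\epsilon\big)\le\epsilon^{q},\qquad t\,\mathbb P\big(\{Z_{(h)}>t\}\cap D\big)\le\mathbb P(D)^{1/r}.$$

When $\underline\chi_h>0$, this is a single big jump principle that needs neither sums nor heavy-tailed noises. Given a joint extreme, the common ancestors are typically in one of the rare states that make each exceedance likely. The other noises stay in their usual range, uniformly in $t$.

In applications, some weak common cause is nearly always present. Following the sensitivity analysis of Rosenbaum (2002), we say that $C_h$ has *effect at most $\Gamma\ge1$* on $X_j$ if the law of $X_j$ given $C_h=c$ has a positive density $f(\cdot\mid c)$, with respect to a fixed $\sigma$-finite measure, such that

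$$f(x\mid c)\,f(x'\mid c')\le\Gamma\,f(x'\mid c)\,f(x\mid c')\quad\text{for all }x,x',c,c'.\tag{5}$$

Let $\mathcal N_h(\Gamma)$ be the set of laws produced by some model, on some graph, in which this holds for at least one $j\in h$. Models where $h$ has no common ancestor belong to $\mathcal N_h(1)$.

Integrating (5) in $x'$ gives $f(x\mid c)\le\Gamma f(x\mid c')$, hence $\mathbb P(Z_j>t\mid C_h)\le\Gamma/t$. By Proposition 3.2, $t\,\mathbb P(Z_{(h)}>t)\le(\Gamma/t)^q$ on $\mathcal N_h(\Gamma)$. No common cause of bounded effect can explain asymptotic dependence.

## 4. Statistical inference

We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$. The marginals and the graph are unknown, and (1) is not assumed.

### 4.1. A rank criterion

Let $R_{i,j}:=\#\{\ell:X_{\ell,j}\ge X_{i,j}\}$, so that $n/R_{i,j}$ is the usual rank transform. Fix $\Gamma\ge1$ and a group $h$ with $\#h=r\ge2$, and let $M_i:=\max_{j\in h}R_{i,j}$. For real $k\in[1,n]$, define

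$$T_h(k):=\sum_{i=1}^n\log_+\frac{k}{M_i},\qquad \Lambda_h(k):=q\Big\{T_h(k)-k\Big(\frac{\Gamma k}{n}\Big)^{q}\Big\}.$$

The statistic $T_h(k)$ is an unnormalized Hill statistic at the threshold $n/k$, and the subtracted term accounts for partial or weak causes. As in Chautru (2015), we select the threshold by maximizing a criterion. With $k_l:=e^{\sqrt l}$ for integers $l\ge0$, let

$$\Upsilon_h:=\max_{l:\,k_l\le n}\big\{\Lambda_h(k_l)-\log\big((l+1)(l+2)\big)\big\}.\tag{6}$$

**Theorem 4.1.** *For every law in $\mathcal N_h(\Gamma)$, every $n$ and every $k\in[1,n]$,*

$$\mathbb E\,e^{\Lambda_h(k)}\le1\qquad\text{and}\qquad\mathbb E\,e^{\Upsilon_h}\le1.$$

*Consequently, $\mathbb P(\Upsilon_h\ge\log(1/\alpha))\le\alpha$ for all $\alpha\in(0,1)$.*

In other words, $e^{\Upsilon_h}$ is an e-value (Vovk and Wang, 2021). The bound already includes the estimation of the marginals and the selection of the threshold.

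### 4.2. Optimal sample size

Fix $r\ge2$, $\Gamma\ge1$ and $\beta\in(0,1)$. Let $n^\star(\chi,\alpha)$ be the smallest $n$ for which some test has level at most $\alpha$ on $\mathcal N_h(\Gamma)$ and power at least $1-\beta$ against every law with $\underline\chi_h\ge\chi$. The test may be randomized, may depend on $\chi$, and need not be based on ranks.

**Theorem 4.2.** *As $\chi\to0$ and $\alpha\to0$, at any relative speed,*

$$n^\star(\chi,\alpha)\sim\frac{r^r}{(r-1)^{r-2}}\ \frac{\Gamma}{\chi^{r}}\ \log\frac1\alpha.\tag{7}$$

*This remains true if the alternatives are required to satisfy (1). For $\Gamma=1$, it also remains true if the null hypothesis is restricted to models where $h$ has no common ancestor.*

*If moreover $\log\log(1/\chi)=o(\log(1/\alpha))$, the test of Theorem 4.1 attains (7): for every $\delta>0$, its power tends to 1 uniformly over the alternatives when $n$ is at least $1+\delta$ times the right-hand side.*

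The leading constant is 4 for a pair and $27/2$ for a triple. Allowing for a common cause of effect $\Gamma$ multiplies the sample size by $\Gamma$. The proof also provides an asymptotically optimal threshold, which does not grow with $n$:

$$\frac nk\sim\Gamma\Big(\frac{r}{(r-1)\chi}\Big)^{r-1}.$$

### 4.3. Estimation of the groups

By (7), certifying a large group is costly when nothing is known about the graph. The cost falls if few groups meet. Define the *overlap* of $G$ as the largest number of maximal elements of $\mathcal K(G)$ that contain the same variable.

> **Algorithm 1.** Groups with a common cause
>
> **Input:** the sample, a level $\alpha\in(0,1)$, a bound $\Delta\ge1$ on the overlap.
>
> 1. For each group $g$ with $2\le\#g\le\Delta+1$, compute $\Upsilon_g$ with $\Gamma=1$.
> 2. Certify $g$ if $\Upsilon_g\ge\log(d^{\Delta+1}/\alpha)$.
>
> **Return** the family $\widehat{\mathcal K}$ of groups all of whose subsets of size $2,\dots,\Delta+1$ are certified.

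Let $\mathcal M(d,\Delta,\chi)$ be the set of laws produced on a graph $G$ of overlap at most $\Delta$, with $\underline\chi_h\ge\chi>0$ for all $h\in\mathcal K(G)$. For such a law, (4) gives $\mathcal K(G)=\{h:\underline\chi_h>0\}$. If (1) holds, the maximal elements of $\mathcal K(G)$ are thus the maximal charged faces.

**Theorem 4.3.** *There is a constant $A_\Delta$, depending only on $\Delta$, with the following properties.*

*(i) For every model on a graph of overlap at most $\Delta$ and every $n$, $\mathbb P(\widehat{\mathcal K}\subset\mathcal K(G))\ge1-\alpha$.*

*(ii) On $\mathcal M(d,\Delta,\chi)$, we have $\mathbb P(\widehat{\mathcal K}=\mathcal K(G))\ge1-2\alpha$ whenever*

$$n\ge A_\Delta\,\chi^{-\Delta-1}\big\{\log(d/\alpha)+\log\log(e^e/\chi)\big\}.$$

*(iii) If $d\ge4(\Delta+1)$, $\chi\le1/A_\Delta$ and $n\le A_\Delta^{-1}\chi^{-\Delta-1}\log d$, every estimator of $\mathcal K(G)$ fails with probability at least $1/3$ for some law in $\mathcal M(d,\Delta,\chi)$.*

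The dimension enters through its logarithm, the sizes of the groups enter only through $\chi$, and the overlap sets the exponent.

## 5. Two examples

### 5.1. Asymmetric logistic models

The laws simulated by Chautru (2015, Section 5) are componentwise maxima of independent vectors, one for each charged face. They are therefore of the form (2), and every group with a common ancestor has $\underline\chi_h>0$. The overlap is 1 in her first scenario and 2 in the other two. With $n=500$, she reports 90, 54 and 39 exact recoveries out of 100, in dimensions 20, 20 and 6. She suggests that the arrangement of the faces matters more than the dimension. Theorem 4.3 does not concern her algorithm, but it proves a worst-case version of this observation that applies to all methods.

### 5.2. Dietary exposure

Suppose that the exposures to three chemicals are functions of independent sources, and that no source affects all three. Each pair may be asymptotically dependent. Still, by (4), the three 99.9% quantiles are exceeded together with probability at most $3.2\times10^{-5}$, whatever the contamination process.

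Conversely, suppose that in a survey of $n=2488$ people, the size of her dataset, one person had the largest exposure to each of three chemicals chosen in advance. Without a common source, this has probability at most $n^{-1/2}\approx0.02$, by (A.3) below.

## 6. Discussion

Among the features of an angular measure, the maximal charged faces are exactly those that constrain the underlying graph when the structure functions are unrestricted. This gives a causal meaning to the groups sought in dimension reduction for extremes. It also changes the statistical problem. Asymptotic independence says nothing about any finite threshold, whereas the absence of a common cause constrains all of them. This is why a valid test with a data-driven threshold exists.

The results have several limits. A common ancestor need not create asymptotic dependence, so exact recovery requires the assumption defining $\mathcal M(d,\Delta,\chi)$. Algorithm 1 needs a bound on the overlap and does not detect non-maximal faces. The bounds of Theorem 4.3 differ by constants and an iterated logarithm. Finally, the models built for Theorems 3.1 and 3.2 use discontinuous functions. Which tails remain attainable on a general graph under monotonicity constraints is left open.

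## Appendix

### A.1. Proofs of Propositions 3.1 and 3.2

We use the following form of the inequality of Finner (1992). Let $(\xi_v)$ be finitely many independent random elements, and let each event $A_j$ be determined by $(\xi_v)_{v\in S_j}$. If $w_j\ge0$ and $\sum_{j:\,v\in S_j}w_j\le1$ for all $v$, then

$$\mathbb P\Big(\bigcap_jA_j\Big)\le\prod_j\mathbb P(A_j)^{w_j}.\tag{A.1}$$

Two lemmas come first. The first one stores information in the digits of a real variable, a device also used by Shah and Peters (2020).

**Lemma A.1.** *Place finitely many independent, countably valued random variables, called signals, at vertices of $G$. For $j\le d$, let $N_j$ be a non-negative integer function of the signals placed at ancestors of $j$. There is a model on $G$ such that $\mathbf X$ has a Lebesgue density and $\lfloor X_j\rfloor=N_j$ for all $j$.*

*Proof.* Encode the list of signals placed at ancestors of $v$ injectively by an integer $m_v\ge1$. Put $X_v:=m_v$ for hidden $v$. For $j\le d$, put $X_j:=N_j+2^{-m_j}(1+\upsilon_j)$, where the $\upsilon_j$ are additional independent uniform variables on $[0,1)$.

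The fractional part of $X_j$ determines $m_j$. Furthermore, $m_v$ is a function of the codes of the parents of $v$ and of the signals placed at $v$. Hence (2) holds. Given the signals, the $X_j$ are independent and uniform on intervals, so $\mathbf X$ has a density. □

**Lemma A.2.** *For $j\in h$, let $A_j$ be determined by the noises of the ancestors of $j$. Let $j_0\in h$, and let $B$ be an event determined by $C_h$ on which $\mathbb P(A_{j_0}\mid C_h)\le\epsilon$. Then*

$$\mathbb P\Big(B\cap\bigcap_{j\in h}A_j\Big)\le\epsilon^q\prod_{j\in h\setminus\{j_0\}}\mathbb P(A_j)^q.$$

*Proof.* Set $p_j:=\mathbb P(A_j\mid C_h)$. Given $C_h$, the other noises are independent, and each affects at most $r-1$ of the events. By (A.1), the left-hand side is at most $\mathbb E[\mathbb I_B\prod_jp_j^q]\le\epsilon^q\,\mathbb E\prod_{j\ne j_0}p_j^q$. Since $(r-1)q=1$, Hölder's inequality concludes. □

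*Proof of Proposition 3.1.* The equalities in (3) can be relaxed to "$\ge$", because an excess at $j$ can be removed by moving weight from $g$ to $g\setminus\{j\}$. Linear programming duality then gives

$$\|\mathbf x\|_G=\max\Big\{\sum_jw_jx_j:\ w_j\ge0,\ \sum_{j\in g}w_j\le1\text{ for all }g\in\mathcal K(G)\Big\}.$$

These weights are admissible in (A.1) for $A_j=\{Z_j\ge e^{x_j}\}$, which proves the upper bound. If $h\notin\mathcal K(G)$, the weights $q\mathbf 1_h$ are admissible, whence (4).

Conversely, take $(a_g)$ optimal in (3). At a common ancestor of each $g$, place a Bernoulli signal $B_g$ of mean $e^{-a_g}$. Apply Lemma A.1 with $N_j=\prod_{g\ni j}B_g$. Then $\mathbb P(N_j=1)=e^{-x_j}$, so $\{Z_j\ge e^{x_j}\}=\{N_j=1\}$ almost surely. The intersection of these events has probability $\exp(-\sum_ga_g)$. □

*Proof of Proposition 3.2.* The first bound is Lemma A.2 with $A_j=\{Z_j>t\}$. For the second, apply (A.1) to these $r$ events and to $D$, all with weight $1/r$. Each noise affects at most $r$ of these $r+1$ events. □

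### A.2. Proof of Theorem 3.1

If $h\in\mathcal H(\mu)$, homogeneity shows that the open set $\{\min_{j\in h}z_j>1\}$ has positive measure. By (1), $\liminf t\,\mathbb P(Z_{(h)}>t)>0$, and (4) forces $h\in\mathcal K(G)$.

For the converse, we start from the decomposition of $\mu$ by faces, as in the max-stable mixtures of Mourahib et al. (2025). For $h\in\mathcal H(\mu)$, let $\mu_h$ be the restriction of $\mu$ to $\mathcal C_h$. Since $\mu(\{\|\mathbf z\|_\infty>d\})\le1$, there is a vector $\mathbf Y^h$ whose law equals $\mu_h$ on $\{\|\mathbf z\|_\infty>d\}$, with the remaining mass at $\mathbf 0$. By homogeneity, $t\,\mathbb P(\mathbf Y^h/t\in\cdot)\to\mu_h$.

Take these vectors independent, and place $\lceil\mathbf Y^h\rceil$ at a common ancestor of $h$. Apply Lemma A.1 with $N_j=\sum_{h\ni j}\lceil Y_j^h\rceil$. The difference $\mathbf X-\sum_h\mathbf Y^h$ is bounded. For each $\delta>0$, the probability that two of the $\mathbf Y^h$ have norm above $\delta t$ is $O(t^{-2})$. Therefore

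$$t\,\mathbb P(\mathbf X/t\in\cdot)\xrightarrow{v}\sum_h\mu_h=\mu.$$

In particular $1-F_j(x)\sim1/x$. Thus $Z_j/X_j\to1$ as $X_j\to\infty$, and (1) follows. □

### A.3. Proof of Theorem 3.2

Write $\kappa_0:=\kappa_G(h)$ and $r:=\#h$. Proposition 3.1 gives $\mathbb P(Z_{(h)}>t)\le t^{-\kappa_0}$, so the condition is necessary. Assume now $\kappa\ge\kappa_0$. We discretize the desired tail, and let a variable be large only when all the signals it uses agree. A related juxtaposition of mechanisms appears in Renou et al. (2019, Appendix B).

*Discretization.* Let $\boldsymbol\Theta\sim Q^\circ$, and let $R$ be independent of it with $\mathbb P(R>t)=t^{-\kappa}$, $t\ge1$. Set $L:=\lfloor\log R\rfloor$ and $\delta_l:=\lceil e^l/l\rceil$. On $\{L\ge1\}$, define

$$W_j:=\delta_L\big\lceil R\,(\Theta_j\wedge L)/\delta_L\big\rceil,\qquad j\in h.$$

Then

$$1\le\frac{W_j}{R\,(\Theta_j\wedge L)}\le1+\frac2L,\qquad W_j\le5Le^L.\tag{A.2}$$

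Call *cell of level $l$* a value $c=(l,\mathbf w)$ of $(L,\mathbf W)$ with probability $p_c>0$. There are at most $(3l^2)^r$ cells of level $l$, and each has $p_c\le e^{-\kappa l}$. Keep only the levels $l\ge l_0$, where $3^r\sum_{l\ge l_0}l^{-2}\le1/2$.

*The model.* Let $\mathcal K_h:=\{g\in\mathcal K(G):g\subset h\}$, and let $(a_g)$ be optimal in (3) for $\mathbf 1_h$. At a common ancestor of each $g\in\mathcal K_h$, place a signal $\zeta_g$ such that

$$\mathbb P(\zeta_g=c)=l^{-2r-2}\,p_c^{\,a_g/\kappa_0}\quad\text{for each cell $c$ of level }l.$$

These probabilities add up to at most $1/2$. Share the remaining mass equally among $r$ further values, labelled by the elements of $h$. Let $b_j>0$ be the probability that $\zeta_g=j$ for all $g\ni j$. At each $j\in h$, place the signal $\lceil Y_j/b_j\rceil$, with $Y_j$ standard Pareto. For $j\in h$, define

$$N_j:=\begin{cases}w_j&\text{if all }\zeta_g,\ g\ni j,\text{ equal the same cell }(l,\mathbf w),\\ \lceil Y_j/b_j\rceil&\text{if all }\zeta_g,\ g\ni j,\text{ equal the label }j,\\0&\text{otherwise.}\end{cases}$$

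Set $N_j:=0$ outside $h$, and apply Lemma A.1.

*Marginals.* Since $\sum_{g\ni j}a_g=1$ and $\kappa\ge\kappa_0$, the first case occurs at level $l$ with probability at most $3^rl^{-2}e^{-l}$. Let $l_x$ be the least $l$ with $5le^l>x$. By (A.2), the first case contributes $O(l_x^{-2}e^{-l_x})=o(1/x)$ to $\mathbb P(N_j>x)$. The second contributes $(1+o(1))/x$. Hence $Z_j/N_j\to1$ uniformly as $N_j\to\infty$, and $Z_j$ is bounded when $N_j$ is bounded.

*Joint tail.* Suppose that $N_j>0$ for all $j\in h$. Two variables of $h$ with a common ancestor share the signal $\zeta_{\{j,j'\}}$. By connectedness, all the $\zeta_g$ are equal. Their value cannot be a label, because $r\ge2$.

All the $\zeta_g$ equal a given cell $c$ of level $l$ with probability $l^{-b}p_c$, where $b:=(2r+2)\#\mathcal K_h$. On the event considered, $(N_j)_{j\in h}$ is therefore distributed as $\mathbf W$ under the measure $\widetilde{\mathbb P}:=L^{-b}\,\mathbb I\{L\ge l_0\}\,\mathbb P$. Under this measure, $\boldsymbol\Theta$ remains independent of $R$ with law $Q^\circ$, and $\widetilde{\mathbb P}(R>t)\sim t^{-\kappa}(\log t)^{-b}$.

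By (A.2), $Z_j=R\,(\Theta_j\wedge L)(1+o(1))$ and $Z_{(h)}=R\,(1+o(1))$, uniformly as $R\to\infty$. The events $\{Z_{(h)}>t\}$ and $\{R>t\}$ thus differ by a set of negligible relative measure. It follows that $h$ has joint tail $(\kappa,Q^\circ)$. □

### A.4. Proof of Theorem 4.1

We first show that, for $I\subset\{1,\dots,n\}$ and $u_i\in(0,n]$,

$$\mathbb P(M_i\le u_i\text{ for all }i\in I)\le\prod_{i\in I}\Gamma^q\,(u_i/n)^{1+q}.\tag{A.3}$$

Generate the sample from $n$ independent copies of the noises, and regard the $n$ copies of each $\xi_v$ as a single noise. The event $A_j:=\{R_{i,j}\le u_i\text{ for all }i\in I\}$ is then determined by the noises of the ancestors of $j$.

Let $j_0$ satisfy (5). Condition on the copies $c_1,\dots,c_n$ of $C_h$, and on the ordered values $x_1>\dots>x_n$ of variable $j_0$. The vector of ranks equals a permutation $\sigma$ with probability proportional to $\prod_if(x_{\sigma(i)}\mid c_i)$. By (5), exchanging two entries of $\sigma$ multiplies this probability by at most $\Gamma$. Hence, given the ranks of $l$ units, another unit takes each remaining rank with probability at most $\Gamma/(n-l)$.

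Reveal the ranks of the units of $I$ in increasing order of $u_i$. If the first $l$ constraints hold, they use $l$ of the ranks available for the next unit $i$. Its constraint therefore holds with probability at most $\Gamma(u_i-l)_+/(n-l)\le\Gamma u_i/n$. We obtain

$$\mathbb P(A_{j_0}\mid c_1,\dots,c_n)\le\prod_{i\in I}\Gamma u_i/n.$$

Unconditionally, the ranks of each variable form a uniform permutation, so the same argument gives $\mathbb P(A_j)\le\prod_{i\in I}u_i/n$. Lemma A.2 now yields (A.3).

Let $\nu(du):=qk^qu^{-q-1}du$ on $(0,k]$. For $m>0$,

$$e^{q\log_+(k/m)}=1+\int\mathbb I\{m\le u\}\,\nu(du).$$

Take the product over $m=M_1,\dots,M_n$ and expand it over the subsets $I$. By (A.3),

$$\mathbb E\,e^{qT_h(k)}\le\Big(1+\int\Gamma^q(u/n)^{1+q}\,\nu(du)\Big)^n=\Big(1+\frac{qk}{n}\Big(\frac{\Gamma k}n\Big)^q\Big)^n\le e^{qk(\Gamma k/n)^q}.$$

This is the first claim. For the second, bound the exponential of the maximum in (6) by the sum of the exponentials, and use $\sum_{l\ge0}1/((l+1)(l+2))=1$. Markov's inequality gives the level. □

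### A.5. Proof of Theorem 4.2: upper bound

From now on, we write

$$\rho:=1+q=\frac r{r-1},\qquad c_r:=q^2\rho^{-r}=\frac{(r-1)^{r-2}}{r^r},\qquad s:=\frac{c_r\,n\chi^r}{\Gamma}.$$

**Lemma A.3.** *If $\underline\chi_h\ge\chi$, $0<\epsilon<1/4$ and $k\in[1,n]$, then*

$$\mathbb P\big(T_h(k)\le(1-4\epsilon)\chi k\big)\le(r+1)\,e^{-\epsilon^3\chi k/4}.$$

*Proof.* Let $U_{i,j}:=1/Z_{i,j}$, $V_i:=\max_{j\in h}U_{i,j}$ and $D_j(u):=\#\{i:U_{i,j}\le u\}$. Almost surely, $R_{i,j}=D_j(U_{i,j})$. Put $a:=k/((1+\epsilon)n)$.

The process $D_j(u)/u$ is a reverse martingale. Doob's inequality and the Chernoff bound for the binomial distribution give

$$\mathbb P\big(D_j(u)>(1+\epsilon)nu\text{ for some }u\ge\epsilon a\big)\le e^{-n\epsilon a\cdot\epsilon^2/3}\le e^{-\epsilon^3k/4}.$$

Outside these $r$ events, $M_i\le k\,(V_i\vee\epsilon a)/a$ for all $i$. Then $T_h(k)\ge\sum_iY_i$, where $Y_i:=\log_+\big(a/(V_i\vee\epsilon a)\big)$.

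The $Y_i$ are i.i.d., and $\mathbb P(Y_i>y)\ge\chi ae^{-y}$ for $0\le y<\log(1/\epsilon)$. Therefore

$$1-\mathbb E\,e^{-\epsilon Y_i}=\int_0^\infty\epsilon e^{-\epsilon y}\,\mathbb P(Y_i>y)\,dy\ge\chi a\epsilon\,\frac{1-\epsilon}{1+\epsilon}\ge\epsilon(1-3\epsilon)\frac{\chi k}n.$$

By Markov's inequality, $\mathbb P(\sum_iY_i\le(1-4\epsilon)\chi k)\le e^{-\epsilon^2\chi k}$. Adding the $r+1$ bounds concludes, since $\chi\le1$. □

**Lemma A.4.** *For $\delta\in(0,1)$, there is a constant $A=A(r,\delta)$ such that the following holds whenever $\underline\chi_h\ge\chi$.*

*(i) If $s\ge A$, then $\mathbb P(\Lambda_h(k^\star)\ge(1-\delta)s)\ge1-e^{-s/A}$ for some $k^\star\in[1,n]$ depending only on $n,r,\chi,\Gamma,\delta$.*

*(ii) If $s\ge A\log\log(e^e/\chi)$, then $\mathbb P(\Upsilon_h\ge(1-\delta)s)\ge1-e^{-s/A}$.*

*Proof.* Choose $\epsilon\in(0,1/4)$ with $(1-4\epsilon)^r=1-\delta/3$. Set $\chi':=(1-4\epsilon)\chi$ and $k^\star:=(n/\Gamma)(\chi'/\rho)^{r-1}\le n$. Then

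$$\chi'k^\star=r(r-1)(1-\delta/3)\,s\in[s,\,r^2s].$$

For $k\le k^\star$, we have $(\Gamma k/n)^q\le\chi'/\rho$. On the event $\{T_h(k)\ge\chi'k\}$, it follows that

$$\Lambda_h(k)\ge q\chi'k\,(1-1/\rho)=(k/k^\star)(1-\delta/3)\,s.$$

If also $k\ge2k^\star/3$, Lemma A.3 bounds the probability of the complement by $(r+1)e^{-\epsilon^3s/6}$. This is at most $e^{-s/A}$ for large $A$. Taking $k=k^\star$ proves (i).

For (ii), note that $k^\star\ge s\ge A$ and $k_{l+1}/k_l\to1$. For large $A$, some $k_l$ thus lies in $[(1-\delta/3)k^\star,k^\star]$. Its penalty in (6) is at most $2\log\big(2+\log^2(r^2s/\chi')\big)$, which is at most $\delta s/3$ under the assumption of (ii) when $A$ is large. Finally, $(1-\delta/3)^2-\delta/3\ge1-\delta$. □

Take $n$ such that $(1-\delta)s\ge\log(1/\alpha)$, and let $\alpha\to0$. The test that rejects when $\Lambda_h(k^\star)\ge\log(1/\alpha)$ has level at most $\alpha$ by Theorem 4.1. Its power tends to 1 by Lemma A.4(i). As $\delta$ is arbitrary, this gives the upper bound in (7). Lemma A.4(ii) gives the last assertion of the theorem. □

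### A.6. Proof of Theorem 4.2: lower bound

We construct a nearly least favorable pair, in the spirit of Huber and Strassen (1973). Take $h=\{1,\dots,r\}$. Any other coordinates are made independent of everything else.

**Lemma A.5.** *Fix $\epsilon\in(0,1/2]$ and let $K:=1+2\epsilon\Gamma$. For all small enough $\theta>0$, there are two laws $P_1\ll P_0$ of a vector $\mathbf U\in(0,\infty)^r$ with continuous marginals and the following properties, where $X_j:=1/U_j$ and $V:=\max_jU_j$.*

*(i) Under $P_0$, the law of $\mathbf X$ belongs to $\mathcal N_h(\Gamma)$. If $\Gamma=1$, it is produced by $r$ independent sources, the $i$-th being a parent of all the variables but $X_i$.*

*(ii) Under both laws, $\mathbb P(U_j\le u)\le Ku$ for all $j$ and $u$, and $\mathbf X$ satisfies (1).*

*(iii) $P_1(V\le v)\ge\theta v/K$ for $v\in[0,1]$.*

*(iv) Under $P_1$, $\log(dP_1/dP_0)$ has mean at most $K^2c_r\theta^r/\Gamma$ and variance $O(\theta^r)$.*

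*Proof.* *The null law.* Let $a:=1/(1-\epsilon+\epsilon\Gamma)$. Let $\psi$ be the quantile function of the density equal to $a\Gamma$ on $(0,\epsilon]$ and to $a$ on $(\epsilon,1)$. Put

$$\gamma:=(a\Gamma)^q,\qquad b_1:=\gamma^{2-r}/\epsilon,\qquad b_2=\dots=b_r:=\gamma.$$

Let $W_1,\dots,W_r$ be uniform on $(0,1)$ and $C$ be Bernoulli with mean $\epsilon$, all independent. The variable $U^0:=\max_{i\ge2}W_i^{r-1}$ is uniform. Define $P_0$ by

$$U_1:=C\,\psi(U^0)+(1-C)\,U^0,\qquad U_j:=1-C+\max_{i\ne j}(W_i/b_i)^{r-1}\quad(j\ge2).$$

The only common ancestor is $C$, and its effect on $X_1$ is at most $\Gamma$. If $\Gamma=1$, then $U_1=U^0$ and $C$ can be merged with $W_1$. This proves (i). Moreover,

$$P_0(U_1\le u)\le(1+\epsilon\Gamma)u,\qquad P_0(U_j\le u)\le\epsilon u\prod_{i\ne j}b_i=u\quad(j\ge2).\tag{A.4}$$

Let $v_0:=\min(\epsilon,\min_ib_i^{1-r})$. For $v\le v_0$,

$$\{V\le v\}=\{C=1,\ W_i\le b_iv^q\text{ for all }i\},\qquad P_0(V\le v)=\gamma v^\rho.$$

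On $\{V\le v_0\}$, we have $U_j=\max_{i\ne j}(W_i/b_i)^{r-1}$ for every $j$, including $j=1$. Given this event, the $W_i/b_i$ are i.i.d. uniform. Hence all the $U_j$ equal $V$ except one, which equals $BV$. Here $B$ is uniform on $(0,1)$, and $V$, $B$ and the exceptional index are independent.

*The alternative.* Let $\tau:=(\theta/(\gamma\rho))^{r-1}$, which is at most $v_0$ for small $\theta$. Define

$$L:=(\tau/V)^q\vee1,\qquad g:=1+(L-1)\,\frac{\mathbb I\{B>\epsilon\}}{1-\epsilon},\qquad\frac{dP_1}{dP_0}:=\frac g{1+m},$$

where $g=1$ on $\{V\ge\tau\}$ and $m:=E_0g-1=\gamma q\tau^\rho$.

Under the measure $(g-1)P_0$, the variable $V$ has density $\gamma\rho(\tau^q-v^q)_+\le\theta$, and $U_j\ge\epsilon V$. This measure gives $\{U_j\le u\}$ a mass at most $\theta u/\epsilon$, hence at most $\epsilon u$ for small $\theta$. Together with (A.4), this proves the bound in (ii).

Under $P_0$, the marginal distribution functions of $\mathbf U$ are linear near 0, and two given coordinates are both below a small $u$ with probability $\gamma u^\rho=o(u)$. Under $(g-1)P_0$, the vector $V\mathbf X$ is bounded and independent of $V$, and $\{V\le v\}$ has mass equivalent to $\theta v$ as $v\to0$. Thus $t\,\mathbb P(\mathbf X/t\in\cdot)$ converges vaguely under both laws. Each ratio $Z_j/X_j$ has a positive limit at infinity, so (1) holds.

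The function $(1+m)P_1(V\le v)$ has derivative $\gamma\rho(\tau\vee v)^q\ge\theta$ on $(0,v_0)$. Beyond $v_0$, it is at least $\gamma v_0^\rho\ge\theta$ for small $\theta$. Since $1+m\le K$ for small $\theta$, (iii) follows.

*The divergence.* Let $\phi(y):=y\log y-y+1$. As $\log(1+m)\ge m/(1+m)$, the mean in (iv) satisfies

$$\frac{E_0\phi(g)+m}{1+m}-\log(1+m)\le E_0\phi(g).$$

The function $\phi(1+x)/x^2=\int_0^1(1-z)/(1+zx)\,dz$ decreases on $(0,\infty)$. Therefore $E_0\phi(g)\le E_0\phi(L)/(1-\epsilon)$. Next,

$$E_0\phi(L)=\int_0^\tau\gamma\rho\tau^q\,q\log(\tau/v)\,dv-\gamma q\tau^\rho=\gamma q^2\tau^\rho=\frac{c_r\theta^r}{a\Gamma}.$$

Both $1/a$ and $1/(1-\epsilon)$ are at most $K$, which gives the bound on the mean. Finally $1\le g\le\min(2L,L^2)$, so the variance is at most

$$E_0[g\log^2g]\le8E_0[L\log^2L]=16\rho\gamma q^2\tau^\rho=O(\theta^r).\qquad\square$$

Take $\theta:=K^2\chi$, which is allowed for small $\chi$. By (ii), $Z_j\ge1/(KU_j)$. By (iii),

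$$P_1(Z_{(h)}>t)\ge P_1\big(V<1/(Kt)\big)\ge\chi/t,\qquad t\ge1.$$

Thus $P_1$ is one of the alternatives.

Consider a test of level at most $\alpha$ and power at least $1-\beta$, and let $\mathcal L$ be the log-likelihood ratio of the sample. For every $y$, we have $1-\beta\le P_1^{\otimes n}(\mathcal L>y)+\alpha e^y$. Choose $y=\log((1-\beta)/(2\alpha))$, so that $P_1^{\otimes n}(\mathcal L>y)\ge(1-\beta)/2$. Chebyshev's inequality and (iv) yield

$$\log\frac{1-\beta}{2\alpha}\le K^{2r+2}s+O(\sqrt s).$$

Hence $\liminf s/\log(1/\alpha)\ge K^{-2r-2}$ as $\chi,\alpha\to0$. Letting $\epsilon\to0$ proves the lower bound in (7). By (i) and (ii), it also holds under the two restrictions stated in the theorem. □

### A.7. Proof of Theorem 4.3

*(i)* Let $g$ be a minimal group outside $\mathcal K(G)$, so that $\#g\ge2$. For each $i\in g$, the set $g\setminus\{i\}$ lies in a maximal element $e_i$ of $\mathcal K(G)$, and $i\notin e_i$. The $e_i$ are therefore distinct. Any $j\in g$ belongs to $\#g-1$ of them, so $\#g\le\Delta+1$.

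If $\widehat{\mathcal K}\not\subset\mathcal K(G)$, such a group has been certified. At most $d^{\Delta+1}$ groups are tested, so Theorem 4.1 and a union bound conclude.

*(ii)* Apply Lemma A.4(ii), with $\delta=1/2$, to each tested group $g\in\mathcal K(G)$. Here $s=c_{\#g}\,n\chi^{\#g}\ge c_{\#g}\,n\chi^{\Delta+1}$. For large $A_\Delta$, each of these groups is certified with probability at least $1-\alpha d^{-\Delta-1}$. A union bound gives $\mathbb P(\mathcal K(G)\subset\widehat{\mathcal K})\ge1-\alpha$, and we combine this with (i).

*(iii)* Use Lemma A.5 with $r=\Delta+1$, $\Gamma=1$, $\epsilon=1/2$ and $\theta=2(r+1)\chi$, so that $K=2$. Let $W_1',\dots,W_r'$ be additional independent uniform variables, and replace $U_j$ by $U_j\wedge\min_{i\ne j}W'_i$. Call the resulting laws $\widetilde P_0$ and $\widetilde P_1$. Under both, $\mathbb P(U_j\le u)\le(r+1)u$.

The law $\widetilde P_0$ is produced on a graph whose maximal groups are the $r$ subsets of size $r-1$. Its overlap is $\Delta$. Thanks to the $W_i'$, each maximal group has strength at least $1/(r+1)\ge\chi$.

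The law $\widetilde P_1$ is produced by a single hidden parent of all $r$ variables. By Lemma A.5(iii), their strength is at least $\theta/(2(r+1))=\chi$. The same random transformation was applied to both laws, so the Kullback–Leibler divergence of $\widetilde P_1$ from $\widetilde P_0$ is at most $4c_r\theta^r$.

Form $b:=\lfloor d/r\rfloor\ge4$ independent blocks of size $r$, the remaining variables being independent. Let $Q_0$ give the law $\widetilde P_0$ to every block, and let $Q_m$ use $\widetilde P_1$ on block $m$ instead. All these laws belong to $\mathcal M(d,\Delta,\chi)$, and the corresponding families $\mathcal K_1,\dots,\mathcal K_b$ are distinct.

For any estimator, some $\mathcal K_m$ is returned with probability at most $1/b$ under $Q_0$. If it is returned with probability at least $2/3$ under $Q_m$, the data processing inequality gives

$$4c_r\theta^r\,n\ge\tfrac23\log b-\log2\ge\tfrac16\log b.$$

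The ratio $\log b/\log d$ is bounded below by a positive constant depending only on $r$. For large $A_\Delta$, this contradicts the assumed bound on $n$. □

## References

Bücher, A. and Krali, M., Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225, 2026.

Butsch, L. and Fasen-Hartmann, V., Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618, 2026.

Chautru, E., Dimension reduction in multivariate extreme value analysis. *Electron. J. Stat.*, 9:383–418, 2015.

Chiapino, M., Sabourin, A., and Segers, J., Identifying groups of variables with the potential of being large simultaneously. *Extremes*, 22:193–222, 2019.

Engelke, S., Gnecco, N., and Röttger, F., Extremes of structural causal models. arXiv:2503.06536, 2025.

Finner, H., A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20:1893–1901, 1992.

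Fomichov, V. and Ivanovs, J., Spherical clustering in detection of groups of concomitant extremes. *Biometrika*, 110:135–153, 2023.

Friedgut, E. and Kahn, J., On the number of copies of one hypergraph in another. *Israel J. Math.*, 105:251–256, 1998.

Fritz, T., Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 14:103001, 2012.

Gissibl, N., Klüppelberg, C., and Otto, M., Tail dependence of recursive max-linear models with regularly varying noise variables. *Econom. Stat.*, 6:149–167, 2018.

Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S., Causal discovery in heavy-tailed models. *Ann. Statist.*, 49:1755–1778, 2021.

Goix, N., Sabourin, A., and Clémençon, S., Sparse representation of multivariate extremes with applications to anomaly detection. *J. Multivariate Anal.*, 161:12–31, 2017.

Huber, P.J. and Strassen, V., Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1:251–263, 1973.

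Ledford, A.W. and Tawn, J.A., Statistics for near independence in multivariate extreme values. *Biometrika*, 83:169–187, 1996.

Meyer, N. and Wintenberger, O., Multivariate sparse clustering for extremes. *J. Amer. Statist. Assoc.*, 119:1911–1922, 2024.

Mitra, A. and Resnick, S.I., Hidden regular variation: detection and estimation. arXiv:1001.5058, 2010.

Mourahib, A., Kiriliouk, A., and Segers, J., Multivariate generalized Pareto distributions along extreme directions. *Extremes*, 28:239–272, 2025.

Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N., and Brunner, N., Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.*, 123:070403, 2019.

Resnick, S.I., *Heavy-tail phenomena: probabilistic and statistical modeling*. Springer, 2007.

Rosenbaum, P.R., *Observational studies*, second edition. Springer, 2002.

Routh, V. and Bai, S., Heavy tailed homogeneous structural causal models. arXiv:2604.04118, 2026.

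Segers, J., One- versus multi-component regular variation and extremes of Markov trees. *Adv. in Appl. Probab.*, 52:855–878, 2020.

Shah, R.D. and Peters, J., The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48:1514–1538, 2020.

Simpson, E.S., Wadsworth, J.L., and Tawn, J.A., Determining the dependence structure of multivariate extremes. *Biometrika*, 107:513–532, 2020.

Steudel, B. and Ay, N., Information-theoretic inference of common ancestors. *Entropy*, 17:2304–2327, 2015.

Vovk, V. and Wang, R., E-values: calibration, combination and applications. *Ann. Statist.*, 49:1736–1754, 2021.

Wolfe, E., Spekkens, R.W., and Fritz, T., The inflation technique for causal inference with latent variables. *J. Causal Inference*, 7(2), 2019.
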